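\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SO}[1]{\mathrm{SO}(#1)}
\newcommand{\dotpr}[2]{\langle #1, #2 \rangle}
\newcommand{\Pa}{\pi_{\mathfrak{so}(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}

\title{Continuous stochastic observers on the rotation group for the rigid body system with global exponential convergence in mean square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic continuous observer whose state determines a rotation cannot make that rotation converge globally exponentially to the attitude of a rigid body.
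Existing designs therefore exclude some initial states, use switching, or let the estimate leave the group.
We show that none of these is needed if the observer generates noise and convergence is understood in mean square, from each initial state.
First, an affine observer in the ambient space of $\SO{3}$ is the mean of a diffusion on $\SO{3}$ exactly when it preserves the convex hull of the group, and the law of this diffusion is unique.
Second, for a rigid body with measured pose, bounded angular velocity, and constant gyroscope and accelerometer biases, we give a constant gain observer on the $15$-dimensional state space itself.
Its gains require no knowledge of any bound.
Its rate does not depend on the initial error, although its overshoot does.
Third, for any smooth system with bounded inputs on a compact connected Lie group, we add a noise term and a covariance cap to the extended Kalman filter.
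This filter can be tuned to converge globally exponentially along a motion if and only if the motion is exponentially detectable.
The rate in this last result is not explicit.
In both observers, the noise can be arranged to stop after an almost surely finite time.
\end{abstract}

\section{Introduction}
Feedback control of an aerial vehicle relies on an estimate of its pose and velocity, and the inertial sensors from which this estimate is built have unknown biases.
Three properties are wanted from the observer.
Its attitude estimate should be a rotation at all times, it should have no jumps or switching, and its error should decay exponentially from every initial state.
A deterministic observer cannot have all three, because $\SO{3}$ is not contractible \cite{Bhat}.

The authors in \cite{Mahony} and \cite{Trumpf} design continuous observers on $\SO{3}$ which converge almost globally.
Recent designs for scalar measurements and for aided navigation have guarantees of the same type \cite{Melis,Berkane26}.
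The authors in \cite{Barrau17} prove local convergence of the invariant extended Kalman filter.
The authors in \cite{Berkane16} and \cite{Wang} obtain global exponential convergence with hybrid observers, in which a logic variable or the estimate itself jumps.
The authors in \cite{Batista,Chang,Liu} let the estimate evolve in an ambient Euclidean space.
Our starting point is the work of Shanbhag and Chang \cite{SC}, who use the ambient space to estimate the pose, the velocity and both inertial biases.
Their attitude estimate is a general $3\times3$ matrix, and there is no continuous projection of such matrices onto $\SO{3}$.

We keep all three properties and give up determinism instead.
The idea comes from the ambient observers.
The space $\R^{3\times3}$ has six directions normal to $\SO{3}$, the covariance of a diffusion on $\SO{3}$ has six entries, and It\^o's formula identifies the two.
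A motion of the ambient estimate into the convex hull of the group can thus be read as the spreading of a random estimate along the group.
Theorem \ref{theo_mean} determines the affine observers for which this reading is exact.

We then propose two observers.
The first has constant gains and solves the problem of \cite{SC} on the state space of the rigid body, with no additional state (Theorem \ref{theo_const}).
The second is an extended Kalman filter with a noise term driven by its own residual.
It applies to arbitrary smooth dynamics and outputs on a compact connected Lie group with bounded inputs, under a detectability condition which is also necessary (Theorem \ref{theo_var}).
It covers the biased rigid body without any attitude measurement, provided that the motion is detectable and stays in a known bounded region.
To our knowledge, these are the first observers without switching whose estimates stay on the group and converge exponentially in mean square from every initial state.

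Several of the ideas used here have precedents.
The authors in \cite{Hoshino} and \cite{Cardona} inject noise in feedback laws to obtain global stabilization, and the author in \cite{Woj} studies gradient descent with a noise that vanishes with the cost.
The authors in \cite{Barrau15} show that sensor noise makes the error law of an invariant filter forget its initial condition; the error then tends to a stationary law rather than to zero.
The representation of a linear evolution on a convex set by a diffusion on its extreme points is known in quantum mechanics \cite{Gisin}.
Our local analysis of the Kalman filter follows the classical approach of \cite{Baras}, and our global analysis uses a barrier function of the kind found in \cite{Krylov}.

\section{Preliminaries}
Estimates in the ambient space carry a bar, and estimates on the state space carry a hat.
We write $\dotpr{A}{B}=\tr(A^TB)$, $\|A\|^2=\dotpr{A}{A}$, $\Pa(A)=(A-A^T)/2$ and $x_+=\max(x,0)$.
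The matrix $v_\times$ satisfies $v_\times w=v\times w$, and $(v_\times)_\vee=v$.
If $Q$ is the rotation by the angle $\theta\in[0,\pi]$ about the unit vector $n$, then Rodrigues' formula gives
\begin{gather}
U(Q):=\tfrac14\|I-Q\|^2=1-\cos\theta,\qquad \psi(Q):=\Pa(Q)_\vee=n\sin\theta,\nonumber\\
Q+Q^T+(1-\tr Q)I=2(1-\cos\theta)\,nn^T.\label{eq_axis}
\end{gather}
In proofs, $K$ denotes a positive constant which may change from line to line and does not depend on time or on the initial state.

Let $G\subset\SO{N}$ be a compact connected Lie group of dimension $d$, and let $\xi\mapsto\xi^\wedge$ identify $\R^d$ with its Lie algebra.
For $\SO{3}$ we take $\xi^\wedge=\xi_\times$ unless stated otherwise.
Let $W$ be a standard Brownian motion in $\R^d$, generated by the observer.
For a vector $\omega$ and a matrix $\sigma$ with columns $\sigma_i$, the notation
\begin{align}\label{eq_sde}
\hat X^{-1}\D\hat X=\omega\,dt+\sigma\,dW
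\end{align}
stands for the It\^o equation
\[
d\hat X=\hat X\Big(\omega^\wedge+\frac12\sum_i(\sigma_i^\wedge)^2\Big)dt+\sum_i\hat X\sigma_i^\wedge\,dW_i .
\]
With Lipschitz coefficients, it has a unique solution, which has continuous paths and stays on $G$ \cite{McKean}.
For It\^o processes $V$ and $V'$, we denote the drift of $V$ by $\Lg V$ and the rate of their covariation by $[V,V']$.
The noise in \eqref{eq_sde} contributes $\frac12\sum_i\frac{d^2}{dh^2}V(\hat X\exp(h\sigma_i^\wedge))|_{h=0}$ to the drift of $V(\hat X)$.

The rigid body system is
\begin{align}\label{sys_main}
\dot R=R\Omega_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,
\end{align}
where $\Omega$ and $a$ are continuous functions of time which do not depend on $W$.
The inertial sensors give $\Omega_m=\Omega+b_\Omega$ and $a_m=a+b_a$, with unknown constants $b_\Omega,b_a\in\R^3$.
As in \cite{SC}, the constant gain observer measures $R$ and $p$ and uses the following assumption.

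\begin{assum}\label{assum_bound}
The number $\sup_{t\ge0}\|\Omega(t)\|$ is finite. Its value need not be known.
\end{assum}

The argument of \cite{Bhat} shows that neither additional states nor time varying gains help a deterministic observer.

\begin{lemma}\label{lem_obstruction}
Consider a deterministic observer with state $z$ and continuous output map $\hat R=h(t,z)\in\SO{3}$, whose solutions exist for all $t\ge0$ and depend continuously on time and on the measurements.
For every $z(0)$ and every $t$, there is an attitude $R$ such that, for a body at rest at $R$, the estimate $\hat R(t)$ differs from $R$ by a half turn.
\end{lemma}
\begin{proof}
Take zero position and zero biases.
Letting time run from $0$ to $t$ gives a homotopy from a constant map to the map $R\mapsto\hat R(t)$.
If the error at time $t$ were never a half turn, the unique shortest geodesics would give a homotopy from this map to the identity.
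Then $\SO{3}$ would be contractible, which it is not.
\end{proof}

\section{Proposed observers}
We first relate observers in the ambient space to diffusions on $\SO{3}$.
This identifies the noise term, which we then use in a constant gain observer for system \eqref{sys_main}.
The variable gain observer for general measurements comes last.

\subsection{Ambient Observers as Means}
Consider an observer
\begin{align}\label{sys_ambient}
\dot{\bar R}=F(t,\bar R),\qquad \bar R\in\R^{3\times3},
\end{align}
where $F$ is affine in $\bar R$ and continuous in $t$.
The measurements enter through the dependence on $t$.
For $Q\in\SO{3}$ and $F=F(t,Q)$, define
\begin{align}\label{eq_dictionary}
\omega_F(t,Q)=\Pa(Q^TF)_\vee,\qquad \Sigma_F(t,Q)=Q^TF+F^TQ-\dotpr{Q}{F}I .
\end{align}

\begin{theorem}\label{theo_mean}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The convex hull of $\SO{3}$ is forward invariant for \eqref{sys_ambient}.
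\item[(ii)] $\Sigma_F(t,Q)\ge0$ for all $t$ and all $Q\in\SO{3}$.
\item[(iii)] There is an equation \eqref{eq_sde} on $\SO{3}$, with coefficients continuous in $(t,Q)$ and Lipschitz in $Q$, whose solution $\hat R$ from each $(t_0,Q)$ has as its mean the solution $\bar R$ of \eqref{sys_ambient} from $(t_0,Q)$.
\end{enumerate}
In (iii), necessarily $\omega=\omega_F$ and $\sigma\sigma^T=\Sigma_F$, and
\begin{align}\label{eq_mse}
\Ex\|R(t)-\hat R(t)\|^2=2\dotpr{R(t)}{R(t)-\bar R(t)} .
\end{align}
\end{theorem}
\begin{proof}
Since $v_\times^2=vv^T-\|v\|^2I$, the It\^o drift of \eqref{eq_sde} at $Q$ is
\[
Q\big(\omega_\times+\tfrac12(\Sigma-(\tr\Sigma)I)\big),\qquad \Sigma=\sigma\sigma^T .
\]
Multiplying by $Q^T$ and separating the symmetric and skew symmetric parts, we see that this drift equals $F(t,Q)$ if and only if $\omega=\omega_F$ and $\Sigma=\Sigma_F$.

Assume (i).
The expression for $\Sigma_F$ is linear in $F$.
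If $F$ is replaced by $Q'-Q$ with $Q'\in\SO{3}$, it becomes the matrix \eqref{eq_axis} of the rotation $Q^TQ'$, which is positive semidefinite.
By linearity, the same holds for $Q'$ in the convex hull.
The solution with $\bar R(t)=Q$ satisfies $F(t,Q)=\lim_{h\downarrow0}(\bar R(t+h)-Q)/h$, and (ii) follows.

Assume (ii).
A positive semidefinite matrix function with bounded second derivatives has a Lipschitz square root \cite[Theorem 5.2.3]{SV}.
Applying this in charts, $\sigma=\Sigma_F^{1/2}$ is Lipschitz in $Q$, locally uniformly in $t$.
With $\omega=\omega_F$, the process $\hat R-\int F(t,\hat R)\,dt$ is a martingale.
Since $F$ is affine, $\Ex\hat R$ solves \eqref{sys_ambient}, which gives (iii).

Assume (iii).
Solutions of \eqref{sys_ambient} starting on $\SO{3}$ are means of random rotations, so they stay in the convex hull.
The flow is affine, and hence (i) holds.
Differentiating the mean at $t_0$ shows that the It\^o drift is $F$, which determines $\omega$ and $\sigma\sigma^T$.
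Finally, \eqref{eq_mse} is the expectation of $\|R-\hat R\|^2=6-2\dotpr{R}{\hat R}$.
\end{proof}

As an illustration, take $F=\bar R\Omega_\times+k(R-\bar R)$, the observer of \cite{Chang} without bias.
Let $\theta$ and $n$ be the angle and axis of $R^T\hat R$.
Then \eqref{eq_dictionary} gives
\begin{align}\label{eq_basic}
\hat R^{-1}\D\hat R=\big(\Omega-k\psi(R^T\hat R)\big)dt+\sqrt{2k(1-\cos\theta)}\;nn^T dW .
\end{align}
This is the complementary filter of \cite{Mahony} with a noise about the error axis.
The right side of \eqref{eq_mse} decays at the rate $k$, so that
\[
\Ex\|R(t)-\hat R(t)\|^2=e^{-kt}\,\|R(0)-\hat R(0)\|^2
\]
for every initial estimate, including the half turns.

\subsection{Constant Gain Observer}
Theorem \ref{theo_mean} does not cover observers with a bias state.
We keep the form of the noise in \eqref{eq_basic} and use a Lyapunov argument, which also allows a much smaller noise.

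Put $\tilde R=R^T\hat R$, with angle $\theta$ and axis $n$, and $\hat\Omega=\Omega_m-\hat b_\Omega$.
The observer is
\begin{subequations}\label{sys_obs_const}
\begin{align}
\hat R^{-1}\D\hat R&=\big(\tilde R^T\hat\Omega-k_1\psi(\tilde R)\big)dt+\varsigma(\theta)\,nn^TdW,\\
\dot{\hat b}_\Omega&=k_2\psi(\tilde R),\\
\dot{\hat p}&=\hat v+(k_3+k_4)(p-\hat p),\\
\dot{\hat v}&=g+Ra_m-\hat\beta+(k_3k_4+k_5)(p-\hat p),\\
\dot{\hat\beta}&=(R\hat\Omega)\times\big(\hat\beta-k_5(p-\hat p)\big)-k_3k_5(p-\hat p).
\end{align}
\end{subequations}
Its state lies in $\SO{3}\times\R^{12}$.
The vector $\hat\beta$ estimates $Rb_a$, and $\hat b_a=\hat R^T\hat\beta$.
The function $\varsigma:[0,\pi]\to[0,\infty)$ is Lipschitz with $\varsigma(0)=0$, so that $\varsigma(\theta)nn^T$ is Lipschitz on $\SO{3}$.
We require that, for some $c>0$,
\begin{align}\label{eq_noise_cond}
k_1\sin^2\theta-\tfrac12\varsigma(\theta)^2\cos\theta\ge c\,(1-\cos\theta)\qquad\text{for all }\theta\in[0,\pi].
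\end{align}
The noise in \eqref{eq_basic} with $k=k_1$ satisfies \eqref{eq_noise_cond}.
So does every $\varsigma$ which vanishes on $[0,\pi/2]$ and has $\varsigma(\pi)>0$.
Hence, the noise may be arbitrarily small and confined to an arbitrarily thin neighbourhood of the half turns, and all coefficients may be taken smooth.

The errors are
\[
e_\Omega=b_\Omega-\hat b_\Omega,\quad e_p=p-\hat p,\quad e_v=v-\hat v,\quad e_a=b_a-\hat b_a,\quad x=(R-\hat R,e_\Omega,e_p,e_v,e_a).
\]
We abbreviate $U=U(\tilde R)$ and $\psi=\psi(\tilde R)$, and put $V_1=U+\|e_\Omega\|^2/(2k_2)$.

\begin{lemma}\label{lem_lyap}
Let $k_1,k_2>0$ and let \eqref{eq_noise_cond} hold.
There are $\alpha,\lambda_1,K>0$ and a smooth function $V_2(\tilde R,e_\Omega)$, all independent of the motion, such that
\[
K^{-1}(e^{\alpha V_1}-1)\le V_2\le K(e^{\alpha V_1}-1),\qquad \Lg V_2\le-\lambda_1V_2 .
\]
\end{lemma}
\begin{proof}
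We have $\dot e_\Omega=-k_2\psi$.
The motion of $\tilde R$ is the sum of two parts.
The first is the vector field $(e_\Omega)_\times\tilde R$, along which
\[
\dot U=e_\Omega^T\psi,\qquad
e_\Omega^T\dot\psi=\tfrac12\big(\|e_\Omega\|^2\tr\tilde R-e_\Omega^T\tilde Re_\Omega\big)\ge(1-U)\|e_\Omega\|^2 .
\]
The second is a rotation about $n$ with generator $\Lg_0=-k_1\sin\theta\,\partial_\theta+\frac12\varsigma^2\partial_\theta^2$.
Note that $\varsigma^2\le KU$ and $\|\psi\|^2\le2U$.
By \eqref{eq_noise_cond},
\[
-KU\le\Lg_0U\le-cU,\qquad \Lg_0\psi=-(k_1\cos\theta+\tfrac12\varsigma^2)\psi .
\]
Put $Z=-e_\Omega^T\psi$, so that $|Z|\le KV_1$.
The formulas above give $\Lg V_1=\Lg_0U$ and
\[
\Lg Z\le k_2\|\psi\|^2-(1-U)\|e_\Omega\|^2+K\|e_\Omega\|\|\psi\|\le-\tfrac12\|e_\Omega\|^2+K(1+V_1)U .
\]
The covariations satisfy
\[
[V_1,V_1]\le\varsigma^2\le KU,\qquad |[Z,V_1]|\le\varsigma^2\|e_\Omega\|\le K(1+V_1)U .
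\]

Fix $\alpha>0$ so small that
\[
\Lg e^{\alpha V_1}=\alpha e^{\alpha V_1}\big(\Lg V_1+\tfrac\alpha2[V_1,V_1]\big)\le-\tfrac{\alpha c}{2}\,Ue^{\alpha V_1}.
\]
Let $\Psi=e^{\alpha V_1}/(1+V_1)$.
Its first two derivatives with respect to $V_1$ are bounded in absolute value by $K\Psi$.
Hence,
\[
\Lg(Z\Psi)=\Psi\Lg Z+Z\big(\Psi'\Lg V_1+\tfrac12\Psi''[V_1,V_1]\big)+\Psi'[Z,V_1]
\le-\tfrac12\|e_\Omega\|^2\Psi+KUe^{\alpha V_1}.
\]
Define $V_2=e^{\alpha V_1}-1+\epsilon Z\Psi$.
The ratio of $V_1\Psi$ to $e^{\alpha V_1}-1$ lies between two positive constants.
For small $\epsilon>0$, this gives the bounds on $V_2$, and
\[
\Lg V_2\le-\big(\tfrac{\alpha c}{4}U+\tfrac\epsilon2\|e_\Omega\|^2\big)\Psi\le-\lambda_1V_2
\]
for some $\lambda_1>0$.
\end{proof}

\begin{theorem}\label{theo_const}
Let $k_1,\dots,k_5$ be any positive numbers, let $\varsigma$ satisfy \eqref{eq_noise_cond}, and let Assumption \ref{assum_bound} hold.
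There are $\lambda>0$ and a continuous increasing function $\phi$ with $\phi(0)=0$ such that, for every initial state of observer \eqref{sys_obs_const} in $\SO{3}\times\R^{12}$,
\[
\Ex\|x(t)\|^2\le\phi(\|x(0)\|)\,e^{-\lambda t}\qquad\text{for all }t\ge0 .
\]
The rate $\lambda$ depends only on the gains, on $\varsigma$ and on $\sup_t\|\Omega(t)\|$, and $\phi$ depends in addition on $\|b_a\|$.
Moreover, $x(t)\to0$ exponentially almost surely.
If $\varsigma$ vanishes near $0$, the noise term is zero after an almost surely finite time.
\end{theorem}
\begin{proof}
Solutions exist for all time, since $\|\dot{\hat b}_\Omega\|\le k_2$ and the last three equations are affine in $(\hat p,\hat v,\hat\beta)$.
By Lemma \ref{lem_lyap}, $e^{\lambda_1t}V_2$ is a nonnegative supermartingale.
It is therefore almost surely bounded.
Since $V_1+V_1^2\le KV_2$, we also have
\begin{align}\label{eq_att_moments}
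\Ex\big(\|R-\hat R\|^2+\|e_\Omega\|^2+\|e_\Omega\|^4\big)\le KV_2(0)\,e^{-\lambda_1t}.
\end{align}

Define $w=e_v-k_4e_p$ and $q=Rb_a-\hat\beta+k_5e_p$.
Using $\hat\Omega=\Omega+e_\Omega$, we obtain
\begin{align}\label{sys_err_trans}
\dot e_p=w-k_3e_p,\qquad \dot w=-k_4w-q,\qquad \dot q=(R\Omega)\times q+k_5w+\Delta,
\end{align}
where $\Delta=(Re_\Omega)\times(q-Rb_a)$.
When $\Delta=0$, the derivative of $k_5\|w\|^2+\|q\|^2+\epsilon w^Tq$ is at most
\[
-(2k_4-\epsilon)k_5\|w\|^2-\epsilon\|q\|^2+\epsilon\big(k_4+\sup_t\|\Omega(t)\|\big)\|w\|\|q\|,
\]
which is negative definite for small $\epsilon>0$.
Hence, \eqref{sys_err_trans} is a deterministic, uniformly exponentially stable linear system driven by $\Delta$.

To bound $\Delta$, note that $\frac{d}{dt}(k_5\|w\|^2+\|q\|^2)\le2\|q\|\|b_a\|\|e_\Omega\|$.
Consequently,
\[
\sup_t\|q(t)\|\le K\|(w,q)(0)\|+\|b_a\|\int_0^\infty\|e_\Omega\|\,dt .
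\]
By \eqref{eq_att_moments} and Minkowski's inequality, the $L^4$ norm of the right side is at most $K(\|x(0)\|+V_2(0)^{1/4})$.
H\"older's inequality now gives
\[
\big(\Ex\|\Delta(t)\|^2\big)^{1/2}\le KV_2(0)^{1/4}\big(1+\|x(0)\|+V_2(0)^{1/4}\big)e^{-\lambda_1t/4}.
\]
Since $q$ is almost surely bounded, $\Delta$ also decays exponentially almost surely.
By variation of constants, $(e_p,w,q)$ decays exponentially in both senses.
The same follows for $e_v=w+k_4e_p$ and $e_a=\hat R^T\big((\hat R-R)b_a+q-k_5e_p\big)$.
All the bounds are continuous functions of $x(0)$ which vanish at zero, and this gives $\phi$.
The last statement holds because $\theta\to0$ almost surely.
\end{proof}

The function $\phi$ grows quickly with the initial gyroscope bias error, whereas the ambient observers of \cite{SC} have linear error dynamics.
Like those observers, \eqref{sys_obs_const} needs a measurement of the full pose.
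The next observer has no such need.

\subsection{Variable Gain Observer}
Consider the system
\begin{align}\label{sys_general}
\dot X=Xf(X,u)^\wedge,\qquad y=h(X,u),\qquad X\in G,
\end{align}
where $f$ and $h$ are smooth and the known input $u$ is measurable with values in a fixed compact set.
No invariance is assumed.
In this subsection, $\xi\mapsto\xi^\wedge$ is chosen to be an isometry.
The linearization is given by the matrices $A(X,u)$ and $C(X,u)$ with
\begin{align*}
(A\xi)^\wedge&=\tfrac{d}{d\epsilon}f(X\exp(\epsilon\xi^\wedge),u)^\wedge\big|_{\epsilon=0}+\xi^\wedge f(X,u)^\wedge-f(X,u)^\wedge\xi^\wedge,\\
C\xi&=\tfrac{d}{d\epsilon}h(X\exp(\epsilon\xi^\wedge),u)\big|_{\epsilon=0}.
\end{align*}
We call a motion $(X,u)$ \emph{exponentially detectable} if there are $T,\gamma>0$ such that, for every $t\ge0$ and every solution $X'$ with the same input and with output $y'$,
\begin{align}\label{eq_detect}
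\|X(t+T)-X'(t+T)\|^2\le\tfrac12\|X(t)-X'(t)\|^2+\gamma\int_t^{t+T}\|y-y'\|^2 .
\end{align}
This is an exponential form of the incremental detectability of \cite{Sontag}, required along one motion only.

Let $r=y-h(\hat X,u)$ be the residual, and evaluate $A$ and $C$ at $(\hat X,u)$.
The observer is
\begin{subequations}\label{sys_obs_var}
\begin{align}
\hat X^{-1}\D\hat X&=\big(f(\hat X,u)+PC^Tr\big)dt+\frac{(s-\delta)_+}{\sqrt{2d}}\,P^{1/2}dW,\\
\dot P&=AP+PA^T-PC^TCP+I-\chi P^2,\qquad \chi=(\lambda_{\max}(P)-\kappa)_+,\\
\dot s&=-s+\|r\|,
\end{align}
\end{subequations}
with a cap $\kappa>0$ and a threshold $\delta\ge0$.
While $s\le\delta$ and $P\le\kappa I$, this is the extended Kalman filter with unit weights.

The largest eigenvalue of $P$ decreases when it is large enough, because of the term $\chi P^2$.
Once $P$ is bounded, its smallest eigenvalue increases when it is small enough, because of the term $I$.
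Hence, for each $\kappa$ we can fix $0<p_m\le1\le p_M$ such that
\[
\mathcal K=G\times\{P: p_mI\le P\le p_MI\}\times[0,s_M],\qquad s_M=2\max\|h\|+1,
\]
is forward invariant.
This remains true if an error of norm at most $1$ is added to $y$.
The coefficients of \eqref{sys_obs_var} are Lipschitz on $\mathcal K$.
We measure the error by
\[
E=\|X-\hat X\|^2+s^2 .
\]
The drift and diffusion coefficients of $(X-\hat X,s)$ are bounded by $K\sqrt E$, so that
\begin{align}\label{eq_growth}
\Lg E\le KE,\qquad \Lg(E^2)\le KE^2 .
\end{align}
In the next two lemmas the motion satisfies \eqref{eq_detect}, the observer starts in $\mathcal K$, and no constant depends on $\delta$.

\begin{lemma}\label{lem_cov}
There are $\kappa_0,\rho_0>0$, independent of $\kappa$, and for each $\kappa$ a time $T_1$, such that $P(t)\le\kappa_0I$ whenever $\|X-\hat X\|\le\rho_0$ on $[t-T_1,t]$.
\end{lemma}
\begin{proof}
Letting $X'$ tend to $X$ in \eqref{eq_detect}, we see that the solutions of $\dot\xi_0=A(X,u)\xi_0$ satisfy
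\[
\|\xi_0(t+T)\|^2\le\tfrac12\|\xi_0(t)\|^2+\gamma\int_t^{t+T}\|C(X,u)\xi_0\|^2 .
\]
Suppose that $\|X-\hat X\|\le\rho_0$ on $[t,t+T]$.
Let $\dot\xi=A\xi+w$ with $\xi(t)=\xi_0(t)$, where $A$ and $C$ are again evaluated at $\hat X$.
Gronwall's inequality gives $\|\xi-\xi_0\|\le K(\rho_0\|\xi(t)\|+\|w\|_{L^2})$ on this interval, with $K$ independent of $\kappa$.
Hence, for small $\rho_0$ and large $\kappa_0$,
\begin{align}\label{eq_lin_detect}
\|\xi(t+T)\|^2\le\tfrac34\|\xi(t)\|^2+\kappa_0\int_t^{t+T}\big(\|C\xi\|^2+\|w\|^2\big).
\end{align}
The matrix $S=P^{-1}$ satisfies
\begin{align}\label{eq_S}
\dot S=-SA-A^TS+C^TC-S^2+\chi I .
\end{align}
For $w=S\xi$, this gives $\frac{d}{dt}\xi^TS\xi\ge\|C\xi\|^2+\|w\|^2$.
The right side of \eqref{eq_lin_detect} is then at most $\max\{\frac34\lambda_{\max}(P(t)),\kappa_0\}\,(\xi^TS\xi)(t+T)$.
Since $\xi(t+T)$ is arbitrary,
\[
\lambda_{\max}(P(t+T))\le\max\{\tfrac34\lambda_{\max}(P(t)),\kappa_0\}.
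\]
It suffices to take $T_1=jT$ with $j\ge1$ and $(3/4)^jp_M\le\kappa_0$.
\end{proof}

\begin{lemma}\label{lem_local}
For $\kappa\ge\kappa_0$, there are $\rho>0$ and a multiple $T_2$ of $T$ such that $E(t_0)\le\rho^2$ implies $\Ex E(t_0+T_2)\le\frac12E(t_0)$.
\end{lemma}
\begin{proof}
For small $E$, write $X=\hat X\exp(e^\wedge)$.
Then $r=Ce+O(\|e\|^2)$, and It\^o's formula gives
\[
de=\big((A-PC^TC)e+O(E)\big)dt-\big(I+O(\|e\|)\big)\frac{(s-\delta)_+}{\sqrt{2d}}P^{1/2}dW .
\]
The function $V=e^TSe+s^2$ lies between two positive multiples of $E$.
Since $\tr(SP)=d$, the noise contributes at most $s^2/2+KE^{3/2}$ to its drift.
Also, $\frac{d}{dt}s^2\le-s^2+\|r\|^2$.
Using \eqref{eq_S}, the terms $\|Ce\|^2$ cancel and
\[
\Lg V\le-\|Se\|^2+\chi\|e\|^2-\tfrac12s^2+KE^{3/2}.
\]
Hence, there are $\rho_1\in(0,\rho_0]$ and $c>0$ such that, while $E\le\rho_1^2$, we have $\Lg V\le KV$ always and $\Lg V\le-cV$ when $\chi=0$.

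Let $\tau$ be the first time at which $E\ge\rho_1^2$.
By Lemma \ref{lem_cov}, $\chi=0$ for $t_0+T_1\le t<\tau$.
Therefore,
\[
\Ex\big[E(t_0+T_2);\ \tau>t_0+T_2\big]\le Ke^{KT_1-c(T_2-T_1)}E(t_0)\le\tfrac14E(t_0)
\]
for a large multiple $T_2$ of $T$.
By \eqref{eq_growth}, $\Prob(\tau\le t_0+T_2)\le e^{KT_2}E(t_0)^2/\rho_1^4$.
Since $E$ is bounded on $\mathcal K$, this event contributes at most $\frac14E(t_0)$ if $\rho$ is small enough.
\end{proof}

\begin{theorem}\label{theo_var}
Consider a motion of system \eqref{sys_general} and the observer \eqref{sys_obs_var}.
\begin{enumerate}
\item[(a)] Suppose that the motion is exponentially detectable.
For every $\kappa\ge\kappa_0$ there are $\delta_0,M,\lambda>0$ such that, for every $\delta\in[0,\delta_0]$, every $t_0\ge0$ and every initial state in $\mathcal K$,
\begin{align}\label{eq_ges}
\Ex E(t)\le Me^{-\lambda(t-t_0)}E(t_0)\qquad\text{for all }t\ge t_0 .
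\end{align}
These constants depend on the motion only through $T$ and $\gamma$.
Moreover, $E\to0$ exponentially almost surely.
If $\delta>0$, the observer coincides with the extended Kalman filter after an almost surely finite time.
\item[(b)] In the setting of (a), let the observer receive $y+\nu$ in place of $y$, where $\|\nu\|\le\bar\nu\le1$ and $\nu$ may depend on the past of the observer and of $W$.
Then \eqref{eq_ges} holds with other constants and with the additional term $M\bar\nu^2$.
\item[(c)] Conversely, if \eqref{eq_ges} holds for some $\kappa$ and $\delta$, for all $t_0$ and all initial states in $\mathcal K$, then the motion is exponentially detectable.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Phi=\min(E,\rho^2)$.
By Lemma \ref{lem_local}, the conditional expectation of $\Phi$ does not increase over any interval of length $T_2$, and it is at least halved if $E\le\rho^2$ at the start.
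Choose a multiple $T_3=jT>1$ of $T_2$ such that
\[
2^{-j}\max_{X,X'\in G}\|X-X'\|^2\le\rho^2/16,\qquad s_Me^{-(T_3-1)}\le\rho/4 .
\]
Put $t_1=t_0+T_3$ and $t_2=t_0+2T_3$.
We show that
\begin{align}\label{eq_contract}
\Ex\Phi(t_2)\le(1-p_0/4)\,\Phi(t_0)
\end{align}
for a constant $p_0\in(0,1]$.
Only the case $\Phi(t_0)=\rho^2$ remains.
For $\eta\in(0,1)$ to be chosen, let $\tau$ be the first time at which $s\ge\eta$.

Consider first the event $\tau>t_1$, on which the residual is small.
Let $X'$ be the solution of \eqref{sys_general} with $X'(t_0)=\hat X(t_0)$.
Up to the time $\min(\tau,t_1)$, the equation for $s$ gives $\int\|r\|\le(1+T_3)\eta$, and the noise coefficient is at most $K\eta$.
By the inequalities of Doob and Gronwall, the supremum $D$ of $\|\hat X-X'\|^2$ up to this time satisfies $\Ex D\le K\eta^2$.
On the event $\tau>t_1$,
\[
\int_{t_0}^{t_1}\|y-y'\|^2\le2s_M\int_{t_0}^{t_1}\|r\|+KD\le K(\eta+D).
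\]
Applying \eqref{eq_detect} $j$ times gives $\|X(t_1)-X'(t_1)\|^2\le\rho^2/16+K(\eta+D)$.
Hence, $\Ex[E(t_1);\tau>t_1]\le\rho^2/8+K\eta$, with $K$ independent of $\eta$ and $\delta$.
Fix $\eta$ such that $K\eta\le\rho^2/8$.
Since $T_3$ is a multiple of $T_2$,
\begin{align}\label{eq_caseB}
\Ex[\Phi(t_2);\ \tau>t_1]\le\Ex[\Phi(t_1);\ \tau>t_1]\le\rho^2/4 .
\end{align}

Consider next the event $\tau\le t_1$, and condition on the past up to $\tau$.
Put $\delta_0=\frac12\eta e^{-2T_3}$.
On $[\tau,t_2]$ we have $s\ge2\delta_0$, so the covariance of the noise is at least $c_0I$ with $c_0=\delta_0^2p_m/(2d)$.
As $G$ is compact and connected, $\hat X(\tau)=X(\tau)\exp(\zeta^\wedge)$ with $\|\zeta\|\le K$.
The path
\[
Y(t)=X(t)\exp\big((1+\tau-t)_+\,\zeta^\wedge\big)
\]
has bounded speed, starts at $\hat X(\tau)$, and equals $X(t)$ for $t\ge\tau+1$.
For a small constant $\epsilon>0$, define $\varphi=\epsilon^2-\|\hat X-Y\|^2$.
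Its drift is bounded.
Its derivative along $\hat X\xi^\wedge$ is $2\dotpr{\xi^\wedge}{\hat X^TY-I}$.
While $\varphi\ge0$, the matrix $\hat X^TY-I$ lies in the Lie algebra up to a term of second order, so the gradient of $\varphi$ has norm at least $\|\hat X-Y\|$.
Thus $[\varphi,\varphi]\ge c_0(\epsilon^2-\varphi)$, and
\[
\Lg(\varphi^2)=2\varphi\Lg\varphi+[\varphi,\varphi]\ge c_0\epsilon^2-K\varphi\ge-\Lambda\varphi^2,\qquad \Lambda=\frac{K^2}{4c_0\epsilon^2}.
\]
The process $e^{\Lambda(t-\tau)}\varphi^2$, stopped at the first zero of $\varphi$, is therefore a submartingale.
It starts at $\epsilon^4$ and is at most $e^{2\Lambda T_3}\epsilon^4$ on $[\tau,t_2]$.
Hence, with conditional probability at least $p_0=e^{-2\Lambda T_3}$, the function $\varphi$ has no zero in $[\tau,t_2]$.
In that case $\|X-\hat X\|\le\epsilon$ on $[t_1+1,t_2]$, and $s(t_2)\le\rho/4+K\epsilon$.
If $\epsilon$ was chosen small enough, then $E(t_2)\le\rho^2/2$.
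Consequently,
\begin{align}\label{eq_caseA}
\Ex[\Phi(t_2);\ \tau\le t_1]\le(1-p_0/2)\,\rho^2\,\Prob(\tau\le t_1).
\end{align}

If $\Prob(\tau\le t_1)\ge1/2$, then \eqref{eq_contract} follows from \eqref{eq_caseA} and $\Phi\le\rho^2$.
Otherwise, \eqref{eq_caseB} and \eqref{eq_caseA} give $\Ex\Phi(t_2)\le\frac34\rho^2$, and \eqref{eq_contract} holds again.
Since $\Phi\le E\le K\Phi$ on $\mathcal K$, iterating \eqref{eq_contract} and using \eqref{eq_growth} at intermediate times proves \eqref{eq_ges}.

By \eqref{eq_growth}, \eqref{eq_ges} and the maximal inequality for supermartingales, the probability that $E$ exceeds $e^{-\lambda i/2}$ somewhere in $[t_0+i,t_0+i+1]$ is at most $Ke^{-\lambda i/2}$.
The Borel--Cantelli lemma gives almost sure exponential convergence.
Thus $\chi=0$ eventually, by Lemma \ref{lem_cov}, and $s<\delta$ eventually if $\delta>0$.
This proves (a).

For the other two parts, choose $T_*$ with $Me^{-\lambda T_*}\le1/4$.
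Run two copies of the observer from the same state at time $t$, with the same $W$ and with measurements $y_1$ and $y_2$.
Since the coefficients are Lipschitz, the mean square distance between their states on $[t,t+T_*]$ is at most $K\,\Ex\int_t^{t+T_*}\|y_1-y_2\|^2$.

For (b), take $y_1=y$ and $y_2=y+\nu$.
The error of the disturbed observer then satisfies $\Ex E(t+T_*)\le\frac12\Ex E(t)+K\bar\nu^2$, and the claim follows by iteration.

For (c), let $X'$ be any solution with the same input, start both copies at $(X'(t),I,0)$, and take $y_1=y$ and $y_2=y'$.
The second copy has $\hat X=X'$ and $s=0$ at all times, and the first satisfies \eqref{eq_ges}.
The triangle inequality gives \eqref{eq_detect} with $T=T_*$.
\end{proof}

The proof of (c) uses only that the observer has Lipschitz coefficients and reproduces each solution on which it is initialised.
Hence, no other observer with these two properties satisfies \eqref{eq_ges} along a motion which is not exponentially detectable.
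On the other hand, the constant $p_0$ in (a) bounds the probability that a random search succeeds, and the resulting rate may be very small.

\begin{corollary}\label{cor_ins}
Consider system \eqref{sys_main} with state $(R,p,v,b_\Omega,b_a)$, bounded input $(\Omega_m,a_m)$ and any smooth output.
Suppose that $(p,v,b_\Omega,b_a)$ stays in $[-c,c]^{12}$ for a known $c$.
Suppose that \eqref{eq_detect} holds, in the Euclidean norm, for all solutions $X'$ whose last twelve components stay in $[-2c,2c]^{12}$ during $[t,t+T]$.
Then there is an observer of the form \eqref{sys_obs_var}, followed by a smooth output map, whose estimate has continuous paths in $\SO{3}\times\R^{12}$ and converges exponentially, in mean square and almost surely, from every state in $\mathcal K$.
\end{corollary}
\begin{proof}
Let $G$ be the product of $\SO{3}$ with the torus $(\R/8c\mathbb Z)^{12}$, realised by block diagonal rotations.
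Multiply the vector field and the output by a smooth function which equals $1$ on $[-2c,2c]^{12}$ and is supported in $(-3c,3c)^{12}$.
Append a smooth output which vanishes exactly on $[-c,c]^{12}$; its true value is known to be zero.
This defines a system \eqref{sys_general} on $G$.

Consider an interval of length $jT$.
A solution which stays in $[-2c,2c]^{12}$ solves the original system, and the two distances are equivalent there.
Iterating the hypothesis gives \eqref{eq_detect} on $G$ for such solutions when $j$ is large.
Any other solution has bounded speed, so the integral of the square of its appended output has a fixed positive lower bound.
Since $G$ is bounded, \eqref{eq_detect} holds for it when $\gamma$ is large.
Apply Theorem \ref{theo_var}, and read the estimate through a smooth map from the torus to $\R^{12}$ which is the identity on $[-2c,2c]^{12}$.
\end{proof}

\section{Examples}
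We treat two cases in which no single measurement determines the attitude.
Both are analytical, and we report no simulations or experiments.

\subsection{A Single Direction}
Suppose that $\Omega$ is known and that only $y=R^Tm$ is measured.
Here $m(t)$ is a known continuous unit vector with $\int_t^{t+T}(I-mm^T)\ge\mu I$ for all $t$ and some $T,\mu>0$.
For $k>0$, define
\[
F(t,\bar R)=\bar R\Omega_\times+k\big(\Pi(\bar R)-\bar R\big),\qquad
\Pi(\bar R)=my^T+\tfrac12\big(m_\times^2\bar Ry_\times^2-m_\times\bar Ry_\times\big).
\]

\begin{corollary}\label{cor_vector}
This $F$ satisfies the conditions of Theorem \ref{theo_mean}.
The resulting observer, whose only state is $\hat R\in\SO{3}$, satisfies
\[
\Ex\|R(t)-\hat R(t)\|^2\le2e^{-\lambda t}\|R(0)-\hat R(0)\|^2,\qquad \lambda=\frac{k\mu}{4T(1+kT)^2}.
\]
\end{corollary}
\begin{proof}
We have $\Pi(BR)=(mm^T+\Pi_0B)R$, where $\Pi_0$ is the orthogonal projection onto the span of $I-mm^T$ and $m_\times$.
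For a rotation $B$, write $\Pi_0B=c_1(I-mm^T)+c_2m_\times$.
Then $2(c_1^2+c_2^2)\le\|B(I-mm^T)\|^2=2$, so $mm^T+\Pi_0B$ is a convex combination of rotations about $m$.
As in the proof of Theorem \ref{theo_mean}, it follows that $\Sigma_F\ge0$.

Let $S$ be the symmetric part of $\bar RR^T-I$, and let $J=(I-mm^T)/\sqrt2$, so that $\|J\|=1$.
Then $\dot S=-k\mathcal QS$, where $\mathcal QS=S-\dotpr{J}{S}J$.
On any interval of length $T$,
\[
\iint\dotpr{J(t)}{J(t')}^2\le\iint\tfrac12\big(1+(m(t)^Tm(t'))^2\big)\le T(T-\mu/2)\le(T-\mu/4)^2 .
\]
The left side is the squared Hilbert--Schmidt norm of $\int(I-\mathcal Q)$, and hence $\int\mathcal Q\ge(\mu/4)I$.
On $[t,t+T]$ we have $\|S-S(t)\|\le k\sqrt T\|\mathcal QS\|_{L^2}$.
Therefore $\frac12\sqrt\mu\,\|S(t)\|\le(1+kT)\|\mathcal QS\|_{L^2}$, and
\[
\|S(t+T)\|^2=\|S(t)\|^2-2k\|\mathcal QS\|_{L^2}^2\le e^{-2\lambda T}\|S(t)\|^2 .
\]
By \eqref{eq_mse}, the mean square error is $-2\tr S\le2\sqrt3\|S\|$.
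The claim follows because $\|S\|$ does not increase, $\|S(0)\|=\frac{\sqrt2}{4}\|R(0)-\hat R(0)\|^2$ and $\lambda T\le1/16$.
\end{proof}

\subsection{Position Measurements with Both Biases}
Suppose that only $p$ is measured, that both biases are unknown, and that the motion is smooth and periodic.
Put $\zeta=a\times(\dot a+\Omega\times a)$, and assume that the thirteen functions $1$, $a_i$, $a_ia_j$ with $i\le j$, and $\zeta_i$ are linearly independent.
Such motions exist, since any values $a\ne0$ and $\zeta\perp a$ can be prescribed at finitely many instants.
We check the detectability hypothesis of Corollary \ref{cor_ins}.

A second solution with the same inertial measurements has $a'=a+\Delta_a$ and $\Omega'=\Omega+\Delta_\Omega$, with constant $\Delta_a$ and $\Delta_\Omega$.
If $p'=p$ over one period, then $R'a'=Ra$.
Comparing norms gives $2a^T\Delta_a+\|\Delta_a\|^2=0$, so $\Delta_a=0$.
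Differentiating $R'a=Ra$ and comparing norms gives $2\zeta^T\Delta_\Omega+\|\Delta_\Omega\times a\|^2=0$, so $\Delta_\Omega=0$.
Then $R'R^T$ is constant and fixes all the vectors $R(t)a(t)$.
These are not all parallel, because $Ra\times\frac{d}{dt}(Ra)=R\zeta$.
Hence, the two solutions are equal.
The same computation without the quadratic terms applies to the linearized system.

Thus the smooth map from the initial state to the output over one period takes its true value only at the true state, where its differential is injective.
On a compact set of initial states, the initial error is therefore bounded by a constant times $\|p-p'\|_{L^2}$.
This gives \eqref{eq_detect} with $T$ equal to two periods.
Given a bound on the state, Corollary \ref{cor_ins} recovers the attitude, the velocity and both biases from the inertial and position measurements.

\section{Conclusion}
The topological obstruction to global continuous observers on $\SO{3}$ disappears when the observer generates noise and convergence is measured in mean square.
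The affine ambient observers which preserve the convex hull of $\SO{3}$ are exactly those which are means of diffusions on the group.
With pose measurements and bounded angular velocity, a small noise near the half turns gives a constant gain observer of the state and both biases on the state space itself.
For smooth systems with bounded inputs on compact connected Lie groups, a noise term and a covariance cap, suitably tuned, make the extended Kalman filter global along every exponentially detectable motion.
It remains open to obtain useful rates for this filter, and to remove the known bound on the state in Corollary \ref{cor_ins}.
It would also be of interest to find versions whose estimates remain differentiable while the noise is active.

\end{document}
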